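# Achievable Guarantees and Minimax Learning Rates for Robust Randomized Contract Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized contract schedule can exploit a prediction of the interruption time when its robustness $R$ exceeds the optimal acceleration ratio $R^*\approx2.455$. We determine what this margin buys, and how many observations of the oracle are needed to use it well. We consider one problem on one processor, put $\delta=1/R^*-1/R>0$, and let constants depend only on an upper bound on $R$. First, we characterize all achievable error-dependent guarantees, up to a constant factor in the gain over $R$. Second, we find the minimax rate of the sequential learning game. Given $n$ i.i.d. logarithmic prediction errors bounded by $H\ge1$, the minimax expected excess cost over the best $R$-robust schedule for the error distribution is

$$\Theta\Big(\min\Big\{\delta^{1/4},\ \sqrt{(\sqrt\delta+\delta H)/n},\ (H/n)^{2/3}\Big\}\Big).$$

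Finally, for adversarial errors in the same range, a polynomial-time learner attains this average regret up to one logarithmic factor, while remaining $R$-robust in every round.

## 1 Introduction

A contract algorithm must be told its running time in advance, and returns nothing if it is stopped early. To prepare for an unknown interruption, one runs it repeatedly with growing budgets (Russell & Zilberstein, 1991). Let $\ell(X,T)$ be the length of the longest contract that a schedule $X$ completes by time $T$. The *normalized cost* of a randomized schedule is $T/\mathbb E[\ell(X,T)]$. The schedule is *$R$-robust* if this cost never exceeds $R$.

Angelopoulos (2015) showed that a randomly shifted geometric schedule is $R^*$-robust, where

$$\frac1{R^*}=\max_{t>0}\frac{(1-e^{-t})^2}{t}.\tag{1}$$

Anonymous (2026) proved that $R^*$ is optimal, and constructed robust schedules that do better when a prediction $\widehat T$ of $T$ is exact. These schedules are brittle, so that work smooths them by perturbing $\widehat T$. It then introduces a sequential learning game, in which the size of the perturbation is chosen from the oracle's past errors.

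Behind this game lies a basic question: *given a robustness requirement and the track record of an oracle, how close can one come to the best use of its predictions?* The known result applies to $R>2.65$ and bounded i.i.d. errors. It comes within $O(n^{-1/4})$ of the minimum of an upper bound on the cost of a one-parameter family.

That family can itself be far from optimal. Suppose that $T=\widehat T/e$ always holds. Then the perturbed prediction exceeds $T$ with probability at least $1-e^{-2}$, and on this event the schedule gains nothing over $R$. Yet this oracle is as informative as a perfect one.

### 1.1 Contribution

We take as the benchmark *all* $R$-robust randomized schedules, rescaled by the prediction.

We first describe this class (Theorem 1). Plot the gain of a schedule over $R$ against the logarithmic prediction error. The curve can fall at most at unit speed, and it has area $O(\sqrt\delta)$ over every window of length $1/\sqrt\delta$. Up to a constant factor, these are the only restrictions. Consistency, error tolerance and smoothness are therefore different ways to spend one area budget.

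We then determine the minimax rate of the learning game, jointly in the sample size, the error range and the robustness margin (Theorem 3). With $A=\sqrt\delta+\delta H$, there are three regimes.

| Number of observations | Order of the excess cost |
|---|---|
| $n\lesssim 1+H\sqrt\delta$ | $\delta^{1/4}$ |
| $1+H\sqrt\delta\lesssim n\lesssim H^4/A^3$ | $\sqrt{A/n}$ |
| $n\gtrsim H^4/A^3$ | $(H/n)^{2/3}$ |

In the first regime, the history does not improve the worst-case order. In the second, the area budget governs the difficulty. In the third, the margin disappears from the rate. An arbitrarily small margin eventually makes learning as hard as a constant one.

Finally, we remove the independence assumption at the cost of one logarithmic factor (Theorem 7).

The main technical obstacle is that optimal schedules are not known explicitly. Moreover, in the last regime the excess cost is far below the precision of a constant-factor characterization. Our lower bound therefore starts from an implicitly defined schedule, proves that its cost curve is regular, and builds a distribution for which that schedule is exactly optimal.

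### 1.2 Further Related Work

Deterministic contract scheduling with predictions was studied by Angelopoulos & Kamali (2023), and with a known distribution by Angelopoulos et al. (2024). Guo et al. (2026) analyze average-case ratios without predictions. The contract functions of Anonymous (2026) extend the bidding functions of Degryse et al. (2026) and Lee et al. (2026). Degryse et al. obtain a fourth-root consistency gain for bidding, which parallels the case $h=0$ of Corollary 2. Error-dependent guarantees and smoothing appear in Elenter et al. (2024) and Benomar & Perchet (2025). Khodak et al. (2022) learn predictions and tradeoff parameters, with square-root regret on upper bounds of the cost.

The exponent $2/3$ is familiar from isotonic regression (Zhang, 2002; Kotłowski et al., 2016). There, monotonicity is the only constraint linking different points. Here, the learner must commit to an entire feasible and robust schedule. Our proofs borrow the queueing argument of Kingman (1962), offset symmetrization (Liang et al., 2015), proportional fairness (Kelly, 1997), and multi-scale entropy (Bubeck et al., 2017). Liu et al. (2026) also combine a threshold decomposition with curvature to obtain cube-root regret, in omniprediction.

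## 2 The Achievable Guarantees

Fix $\bar R$, and let $R^*<R\le\bar R$. The positive constants $c,C$ may change from line to line. They, and the constants hidden in $O$, $\Theta$ and $\asymp$, depend only on $\bar R$.

A schedule is designed for the prediction $1$ and then multiplied by $\widehat T$. Its performance depends on the *error* $z=\log(T/\widehat T)$. Define

$$u_X(z)=e^{-z}\,\mathbb E[\ell(X,e^z)],\qquad \mathrm{nc}_X=1/u_X,\qquad g_X=\log(R/\mathrm{nc}_X).$$

We call $g_X$ the *gain* of $X$. Let $\mathcal S_R$ be the set of $R$-robust schedules. This set is closed under mixing, which averages the functions $u_X$, and under rescaling, which translates them.

A *ramp* is a function $\varphi:\mathbb R\to[0,\infty)$ such that $z+\varphi(z)$ is nondecreasing. Put

$$\|\varphi\|=\frac1{\sqrt\delta}\,\sup_{y}\int_y^{y+1/\sqrt\delta}\varphi(z)\,dz .$$

**Theorem 1.** *(a) For every $X\in\mathcal S_R$, the gain $g_X$ is a ramp with $\|g_X\|\le C$.*

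*(b) For every ramp $\varphi$ with $\|\varphi\|\le1$, some $X\in\mathcal S_R$ satisfies $g_X\ge c\varphi$ everywhere. This schedule is induced by a contract function.*

*Proof sketch.* For (a), we add a slowly varying weight to the telescoping argument behind the optimality of $R^*$. For (b), we lower the growth rate of the geometric schedule wherever a gain is requested. This creates slack, which pays for finishing some contracts early. See Appendix A. □

The theorem applies to any desired gain $f\ge0$ through the least ramp above it, namely $\sup_{y\le z}(f(y)-z+y)$. For instance, it gives the price of error tolerance.

**Corollary 2.** *The largest gain that an $R$-robust schedule can guarantee on a whole interval of errors of length $h\ge0$ is $\Theta(\min\{\delta^{1/4},\,\delta+\sqrt\delta/h\})$.*

## 3 The Sequential Learning Game

Let $H\ge1$, and let $P$ be an unknown error distribution on $[-H,H]$. We write $Pf=\int f\,dP$, and $P_n$ for the empirical distribution of $n$ independent samples. The best possible cost is

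$$V(P)=\min_{X\in\mathcal S_R}P\,\mathrm{nc}_X .$$

A learner maps the samples to a schedule $\widehat X\in\mathcal S_R$. Robustness is required at all interruption times, including those outside the error range. The minimax excess cost is

$$\mathcal E_n=\inf_{\text{learner}}\ \sup_P\ \big(\mathbb E[P\,\mathrm{nc}_{\widehat X}]-V(P)\big).$$

Throughout, we use

$$A=\sqrt\delta+\delta H,\qquad s=A/H,\qquad \Phi(n)=\min\big\{\delta^{1/4},\sqrt{A/n},(H/n)^{2/3}\big\}.$$

**Theorem 3.** *For all $R\in(R^*,\bar R]$, $H\ge1$ and $n\ge1$, we have $c\,\Phi(n)\le\mathcal E_n\le C\,\Phi(n)$. Minimizing the empirical cost over $\mathcal S_R$ attains the upper bound.*

The proof rests on three lemmas, all proved in Appendix B.

### 3.1 Upper bound

**Lemma 4.** *For every $P$ on $[-H,H]$,*

$$\mathbb E\sup_{X\in\mathcal S_R}\Big[\tfrac12\big(V(P)+P\,\mathrm{nc}_X\big)-P_n\mathrm{nc}_X\Big]\le C\,\Phi(n).$$

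*Proof sketch.* The three terms of $\Phi$ come from the height of the gain, from its area, and from the strict convexity of the cost under mixing. □

### 3.2 Lower bound

Define the *overfitting gap* $\Gamma_P(M)=V(P)-\mathbb E\,V(P_M)$. A large gap is an obstacle for every learner.

**Lemma 5.** *For every $P$ on $[-H,H]$ and $M\ge n$, we have $\mathcal E_n\ge\Gamma_P(M)-Cn\Phi(n)/M$.*

**Lemma 6.** *(a) If $P$ is uniform on $[-H,H]$, then $\Gamma_P(M)\ge c\,\Phi(M)-Cs$ for all $M\ge1$.*

*(b) There are a constant $C_0$ and a distribution $P$ on $[-H,H]$ such that $\Gamma_P(M)\ge c\,\Phi(M)$ for all $M\ge C_0H/s$.*

*Proof sketch.* For (a), Theorem 1 places a peak of gain at each sample. For (b), we start from the schedule that maximizes a weighted average of $\log(u_X-1/R)$. We then randomly move the completion times near which the sample makes this profitable. The moves have mean zero, so their effects on later contracts cancel in expectation. □

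## 4 Adversarial Errors

Now there are $n$ rounds. In round $i$ the learner announces $X_i\in\mathcal S_R$, after which an adversary chooses $z_i\in[-H,H]$. The regret is

$$\sum_{i=1}^n\mathrm{nc}_{X_i}(z_i)-\min_{X\in\mathcal S_R}\sum_{i=1}^n\mathrm{nc}_X(z_i).$$

**Theorem 7.** *Given $R\in(R^*,\bar R]$, $H\ge1$ and $n\ge1$, there is a learner with regret at most $Cn\Phi(n)\log(n/\delta)$ on every sequence. It uses $\mathrm{poly}(n,H,1/\delta)$ arithmetic operations. Every learner has worst-case regret at least $cn\Phi(n)$.*

*Proof sketch.* Robustness sets a deadline for reaching each value of $\mathbb E[\ell]$. For each value, the learner keeps a distribution over how early it will be reached. It updates these distributions jointly, subject to the existence of a schedule that realizes them. Two regularizers give the last two terms of $\Phi$. See Appendix C. □

## 5 Conclusion

Up to constants, an area budget describes what a robust randomized schedule can gain from a prediction. Together with the curvature of the cost, it determines how quickly the best schedule can be learned. We have not determined sharp constants or the dependence on $R$ as $R\to\infty$. We also do not know whether the logarithm in Theorem 7 is necessary.

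## A Supplementary Material for Section 2

### A.1 Conventions

A deterministic schedule is a closed subset of $[0,\infty]$ containing both ends. Its contracts are the bounded complementary intervals. These sets form a compact space in the Hausdorff topology, and a randomized schedule is a Borel probability measure on this space.

A nondegenerate limit of contracts ending by time $T$ is again such a contract. Hence $\ell(\cdot,T)$ is upper semicontinuous, and so is $X\mapsto u_X(z)$ under weak convergence. It follows that $\mathcal S_R$ is compact. By Fatou's lemma, the optima over $\mathcal S_R$ used below are attained.

Delete every contract that is not longer than all earlier ones, and remove idle time. This cannot decrease $\ell$. We call the result the *normal form* of the schedule.

Write $u^*=1/R^*$ and $v_X=u_X-1/R$. On $\mathcal S_R$ we have $v_X\le g_X\le Rv_X$. Note that $\delta<u^*<0.41$. The function maximized in (1) has logarithmic derivative $(1+2t-e^t)/(t(e^t-1))$. Its maximizer $\alpha\approx1.256$ is therefore unique and nondegenerate.

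### A.2 Proof of Theorem 1(a)

The function $z+g_X(z)=\log(R\,\mathbb E\,\ell(X,e^z))$ is nondecreasing, so $g_X$ is a ramp.

Let $L=1/\sqrt\delta$, and fix an interval $I$ of length $L$. By squaring a rescaled smooth bump, we obtain $w:\mathbb R\to[0,1]$ with $w=1$ on $I$, support of length $3L$, and

$$(w')^2\le Cw/L^2,\qquad |w''|\le C/L^2 .$$

We claim that every deterministic schedule satisfies

$$\int(u-u^*)\,w\le C/L.\tag{2}$$

Taking expectations then gives $\int_Iv_X\le\int v_Xw\le C/L+3\delta L\le C\sqrt\delta$, as required.

To prove (2), assume normal form. Cut the line at the logarithms of the completion times. Subdivide every resulting interval longer than $6$, including unbounded ones, into pieces with lengths in $[3,6]$.

Consider a piece $[y,y+t)$, and put $a=u(y)$ and $b=u(y+t)$. On this piece, $u(z)=ae^{y-z}$. Let $\Pi=(u^2/2+\kappa)w$, with $\kappa$ a constant chosen below. Expanding $w$ at $y$ gives

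$$\int_y^{y+t}(u-u^*)w+\Pi(y+t)-\Pi(y)=-Dw(y)+Fw'(y)+O(t/L^2),\tag{3}$$

where

$$D=u^*t-a(1-e^{-t})+\frac{a^2-b^2}2,\qquad F=a\int_0^txe^{-x}dx-\frac{u^*t^2}2+\Big(\frac{b^2}2+\kappa\Big)t .$$

If the piece is a whole contract, then $b=1-e^{-t}$. By nondegeneracy of $\alpha$,

$$D=(u^*t-b^2)+\tfrac12(a-b)^2\ge ct\big[(t-\alpha)^2+(a-b)^2\big].$$

In this case $F/t$ is Lipschitz in $(a,t)\in[0,1]\times(0,6]$. Choose $\kappa$ so that it vanishes at $(1-e^{-\alpha},\alpha)$. Then $F^2\le CtD$.

For any other piece, $t\ge3$ and $D\ge3u^*-1>0.2$. Since $F$ is bounded, again $F^2\le CtD$.

The right side of (3) is thus at most

$$-Dw(y)+C\sqrt{tDw(y)}/L+O(t/L^2)=O(t/L^2).$$

Sum over the pieces meeting the support of $w$. Their total length is at most $3L+12$, and the terms $\Pi$ telescope to zero. This proves (2). □

### A.3 Proof of Theorem 1(b)

Let $B$ be nondecreasing, with limits $0$ and $\infty$. It induces the schedule with completion times $B(i+\lambda)$, $i\in\mathbb Z$, where $\lambda$ is uniform on $[0,1]$. As observed by Anonymous (2026),

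$$B(t)\le T\quad\Longrightarrow\quad\mathbb E\,\ell(X,T)\ge\widetilde B(t):=\int_{t-1}^t\big(B(x)-B(x-1)\big)dx .\tag{4}$$

Indeed, the contract with $i+\lambda\in(t-1,t]$ has been completed by time $T$.

Since $\varphi(z+x)\ge\varphi(z)-x$ for $x\ge0$, the assumption $\|\varphi\|\le1$ gives

$$\varphi\le\sqrt2\,\delta^{1/4}<2.\tag{5}$$

**Creating slack.** For a small constant $\beta>0$, define

$$a(z)=\int_{z-4}^{z+4}\varphi,\qquad r(z)=-\beta\int_{-\infty}^ze^{-\sqrt\delta(z-y)}a(y)\,dy .$$

The integral of $a$ over a window of length $1/\sqrt\delta$ is at most $8\sqrt\delta$. Hence $-13\beta\sqrt\delta\le r\le0$. Also $r'=-\beta a-\sqrt\delta\,r$.

Let $z(t)$ solve $z'=\alpha+r(z)$. For small $\beta$ we have $1\le z'\le1.3$. Put $B_0(t)=e^{z(t)}$ and $b(t)=e^{-\alpha t}B_0(t)$. Then

$$b''/b=r^2+(\alpha+r)r'\le C\beta\delta-\beta a(z(t)).\tag{6}$$

Let $k(x)=e^{-\alpha x}$ on $[0,1]$ and $k(x)=-e^{-\alpha x}$ on $(1,2]$. We have $\int k=u^*$, and $\int xk(x)dx=0$ because $\alpha$ is the maximizer in (1). Taylor's formula therefore gives

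$$e^{-\alpha t}\widetilde B_0(t)=\int_0^2k(x)b(t-x)dx=u^*b(t)-\int_0^2K(y)b''(t-y)dy,$$

where $K(y)=-\int_y^2(x-y)k(x)dx$. The function $K$ is positive on $[1,2)$. On $[0,1]$ it is concave, with $K(0)=0$. Thus $K\ge0$.

Put $E(t)=\int_{z(t)-4}^{z(t)}\varphi$. For $y\in[0,2]$, we have $1\le b(t-y)/b(t)\le2$ and $a(z(t-y))\ge E(t)$. For small $\beta$, (6) now yields a constant $\varepsilon\in(0,1]$ with

$$\widetilde B_0(t)/B_0(t)\ge u^*-C\beta\delta+c\beta E(t)\ge1/R+\varepsilon E(t).\tag{7}$$

**Spending it.** Define

$$\zeta(x)=\inf\{y:y+\varepsilon\varphi(y)\ge x\},\qquad B(t)=e^{\zeta(z(t))}.$$

The function $\zeta$ is nondecreasing, and $x-2\le\zeta(x)\le x$. Since $\varepsilon\varphi$ is a ramp, $\zeta(x)<y<x$ implies $y<x\le y+\varepsilon\varphi(y)$. Using $z'\ge1$ and Fubini's theorem,

$$\int_{t-1}^t(B_0-B)\le B_0(t)\int_{z(t-1)}^{z(t)}(x-\zeta(x))\,dx\le\varepsilon B_0(t)E(t).$$

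Together with $B\le B_0$ and (7), this gives $\widetilde B\ge B_0/R$.

Given $y$, choose $t$ with $z(t)=y+\varepsilon\varphi(y)$. Then $B(t)\le e^y$, and (4) gives $u_X(y)\ge e^{\varepsilon\varphi(y)}/R$. Thus $X\in\mathcal S_R$ and $g_X\ge\varepsilon\varphi$. □

### A.4 Proof of Corollary 2

Apply (5) to the ramp $g_X/C$ to get $g_X\le C\delta^{1/4}$. By Theorem 1(a), the integral of $g_X$ over an interval of length $h$ is at most $C(\sqrt\delta+\delta h)$. These two facts give the upper bound.

Conversely, let $\gamma$ be the stated minimum. Take the ramp that is zero before the interval, equals $\gamma$ on it, and then falls to zero at unit speed. Its norm is at most $3$, so Theorem 1(b) applies to one third of it. □

## B Supplementary Material for Section 3

### B.1 Proof of Lemma 4

We prove the bound for each term of $\Phi$. Below, $\xi_i$ are independent random signs.

**First term.** The bracket in the lemma is at most

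$$(P-P_n)\mathrm{nc}_X=R(P_n-P)\varphi,\qquad\varphi=1-e^{-g_X}.$$

Since $0\le\varphi\le g_X\le C\delta^{1/4}$, the first bound follows.

**Second term.** The function $\varphi$ is a ramp. Replace it by zero to the left of $-H$, and let it fall at unit speed to the right of $H$. It remains a ramp, and $\int\varphi\le CA$ by Theorem 1. By symmetrization, it suffices to show, for fixed $z_1,\dots,z_n$, that

$$\mathbb E\sup_\varphi\sum_i\xi_i\varphi(z_i)\le C\sqrt{nA}.$$

For $\lambda>0$, let $Q(x)$ be the supremum of $\sum_{z_i\in I}\xi_i-\lambda|I|$ over intervals $I$ with open right endpoint $x$, including the empty interval. Each set $I_x=\{z:z<x\le z+\varphi(z)\}$ is such an interval, and $\varphi(z)=\int\mathbf 1[z\in I_x]dx$. Consequently,

$$\sum_i\xi_i\varphi(z_i)\le\lambda\int\varphi+\int Q .$$

Between sample points, $Q$ decreases at rate $\lambda$ until it reaches zero, so $(Q^2)'=-2\lambda Q$. At a sample point it becomes $(Q+\xi)_+$, where $\xi$ is the sum of the signs at that point. The expected increase of $Q^2$ there is at most $\mathbb E\xi^2$. As $Q$ vanishes at both ends of the line, $2\lambda\,\mathbb E\int Q\le n$. Take $\lambda=\sqrt{n/A}$.

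**Third term.** We may assume $n\ge H$. We first prove a maximal inequality. For $f:\mathbb R\to[0,1]$, a nested family of intervals containing the empty one, and $\lambda\in(0,1]$,

$$\mathbb E\sup_I\big[\pm(P_n-P)(f\mathbf 1_I)-\lambda P(f\mathbf 1_I)\big]\le\frac C{\lambda n}.\tag{8}$$

The bracket equals

$$\Big(1\pm\frac\lambda2\Big)\Big[\pm(P_n-P)-\frac{\lambda}{2\pm\lambda}(P_n+P)\Big](f\mathbf 1_I).$$

Introduce a ghost sample and symmetrize. The expectation in (8) is then at most

$$\frac3n\,\mathbb E\sup_I\sum_{z_i\in I}(\xi_i-\lambda/3)f(z_i).$$

Given the sample, this supremum is bounded by the maximum of a sequence of partial sums $S_k$. The process $\exp(2\lambda S_k/3)$ is a supermartingale, because $\cosh x\le e^{x^2/2}$. Hence $\mathbb E\max_kS_k\le3/(2\lambda)$, which proves (8).

Let $X^*$ attain $V(P)$, and put $D=\mathrm{nc}_X-\mathrm{nc}_{X^*}$. The equal mixture of $X$ and $X^*$ has cost at most $\frac12(\mathrm{nc}_X+\mathrm{nc}_{X^*})-D^2/(4R)$. Optimality of $X^*$ gives $PD^2/(4R)\le PD/2$, and so $\lambda P|D|\le PD/2+R\lambda^2$. The bracket in the lemma is therefore at most

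$$(P-P_n)\mathrm{nc}_{X^*}+\big[(P-P_n)D-\lambda P|D|\big]+R\lambda^2.\tag{9}$$

The first summand has mean zero. For the second, let $f_x(z)=e^{z-x}\mathbf 1[z<x]$, so that

$$\mathrm{nc}_X(z)=R\int f_x(z)\,\mathbf 1[z+g_X(z)<x]\,dx .$$

It follows that $D=R\int\pm f_x\mathbf 1_{I_x}dx$ and $|D|=R\int f_x\mathbf 1_{I_x}dx$. Here $I_x$ is the symmetric difference of the half-lines $\{z+g_X<x\}$ and $\{z+g_{X^*}<x\}$, and the sign records which half-line is larger.

For fixed $x$ and fixed sign, these sets are nested as $X$ varies. Only $x\in[-H,H+\log R]$ contributes. By (8), the expected supremum of (9) is at most $CH/(\lambda n)+R\lambda^2$. Take $\lambda=(H/n)^{1/3}$. □

### B.2 Proof of Lemma 5

Draw $z_1,\dots,z_M$ from $P$, and let their empirical distribution $P_M$ be the learner's unknown distribution. Generate the learner's sample by drawing $n$ uniform indices. Condition on these indices, and suppose that $k\le n$ of them are distinct.

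The $M-k$ unseen points are independent of the learner's schedule. Their expected total cost is at least $(M-k)V(P)$. The other points have expected total cost at least $k\,\mathbb EV(P_k)$. Lemma 4 implies $\Gamma_P(k)\le C\Phi(k)$, and $k\Phi(k)$ is nondecreasing. Thus

$$\mathbb E[P_M\mathrm{nc}_{\widehat X}]\ge V(P)-Cn\Phi(n)/M .$$

Subtracting $\mathbb EV(P_M)$ finishes the proof. □

### B.3 Proof of Lemma 6(a)

Theorem 1(a) gives $V(P)\ge R-Cs$.

Divide $[-H,H]$ into $N=\max\{1,\lfloor2H\sqrt\delta\rfloor\}\asymp A/\sqrt\delta$ equal blocks. Let $M_j$ be the number of samples in block $j$. To each such sample $z_i$, attach the ramp

$$\big(\delta^{1/4}M_j^{-1/2}-(z-z_i)\big)_+\mathbf 1[z\ge z_i].$$

The ramps of one block have total area at most $\sqrt\delta/2$. A window of length $1/\sqrt\delta$ meets ramps from boundedly many blocks. So the maximum of all these ramps has bounded norm. By Theorem 1(b) and the inequality $R-\mathrm{nc}_X\ge g_X$,

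$$R-V(P_M)\ge\frac{c\,\delta^{1/4}}M\sum_j\sqrt{M_j}.$$

Hölder's inequality gives

$$\mathbb E\sqrt{M_j}\ge\frac{(\mathbb EM_j)^{3/2}}{(\mathbb EM_j^2)^{1/2}}\ge\frac{M/N}{\sqrt{1+M/N}}.$$

Hence $R-\mathbb EV(P_M)\ge c\min\{\delta^{1/4},\sqrt{A/M}\}\ge c\,\Phi(M)$. □

### B.4 A regular optimal schedule

Let $J=[-0.95H,0.95H]$ and $J'=[-0.9H,0.9H]$.

**Lemma 8.** *There are a distribution $P$ on $[-H,H]$ and a schedule $X$ in normal form attaining $V(P)$, with the following properties. Write $u=u_X$ and $v=v_X$. The density of $P$ has the form $qu^2$. On $J$, both $u$ and $q$ are absolutely continuous, with $v\asymp s$ and $q\asymp1/H$. Moreover,*

$$\int_J\big((\log q)'\big)^2\le CH,\qquad\int_J(u+u')^2\le CH,\qquad\int_{J'}(u+u')\ge cH .$$

*Proof.* Let $\omega(z)=H^{-1}\cos^2(\pi z/2H)$ on $[-H,H]$, and $\omega=0$ elsewhere. This is a probability density. Choose $X\in\mathcal S_R$, in normal form, to maximize $\int\omega\log v_X$.

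Corollary 2 supplies a schedule with $v\ge cs$ on $[-H,H]$, so the maximum is finite. Mix $X$ with any $Y\in\mathcal S_R$ and let the weight of $Y$ tend to zero. Monotone convergence of the difference quotients gives

$$\int\omega\,v_Y/v\le1.\tag{10}$$

In particular, $\int\omega/v\le C/s$. Theorem 1(a) gives $\int\omega v\le Cs$.

**Optimality.** Let $Z=\int\omega u^2/v$ and $q=\omega/(Zv)$, and let $P$ have density $qu^2$. By convexity and (10),

$$P(1/u_Y)-P(1/u)\ge-\int q\,(v_Y-v)\ge0 .$$

Thus $X$ attains $V(P)$.

**Regularity.** Apply (10) to the translates of $X$ by $\pm t$, and add. This gives

$$\int\Big[\omega(z)\frac{v(z+t)}{v(z)}+\omega(z+t)\frac{v(z)}{v(z+t)}\Big]dz\le2,$$

where the integral is over $z$ with $z,z+t\in(-H,H)$. Put $\psi=\log(v/\sqrt\omega)$. Subtract $2\int\sqrt{\omega(z)\omega(z+t)}\,dz$ from both sides, and use $2\cosh x-2\ge x^2$. We obtain

$$\int\sqrt{\omega(z)\omega(z+t)}\,\big(\psi(z+t)-\psi(z)\big)^2dz\le\int\big(\sqrt{\omega(z+t)}-\sqrt{\omega(z)}\big)^2dz\le\frac{\pi^2t^2}{4H^2}.$$

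The difference quotients of $\psi$ are thus locally bounded in $L^2$. So $\psi$ has a weak derivative, with $\int\omega(\psi')^2\le\pi^2/(4H^2)$. Since $v$ is right-continuous, $\log v$ is locally absolutely continuous on $(-H,H)$. By the triangle inequality, $d=(\log v)'$ satisfies

$$\int\omega d^2\le\pi^2/H^2.\tag{11}$$

On $J$ we have $\omega\asymp1/H$. Hence $\int_Jd^2\le C/H$ and $\int_J|d|\le C$, so $v$ varies by a bounded factor on $J$. The bounds on $\int\omega v$ and $\int\omega/v$ now give $v\asymp s$ on $J$, and $Z\asymp1/s$. Therefore $q\asymp1/H$ on $J$. The first two integral estimates follow from $(\log q)'=(\log\omega)'-d$ and $u'=vd$.

**Growth.** Apply (10) with $v_Y(z)=v(z-t)$ for small $t>0$, and use $e^x\ge1+x$:

$$1\ge\int_{-H+2t}^H\omega(z)\Big(1-\int_{z-t}^zd(y)\,dy\Big)dz=1-O(t^3)-t\int\omega_t\,d .$$

Here $\omega_t(y)=t^{-1}\int_y^{y+t}\omega(z)\mathbf 1[z\ge-H+2t]\,dz$. We have $0\le\omega_t\le4\omega$ and $\omega_t\to\omega$. Dominated convergence gives $\int\omega d\ge0$.

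The $\omega$-mass outside $J'$ is below $0.01$. By (11) and Cauchy–Schwarz, $\int_{J'}\omega d\ge-\pi/10$. On the other hand, $\int_{J'}\omega u/v\ge0.99$. Therefore

$$\int_{J'}\frac\omega v(u+u')\ge\frac23\int_{J'}\frac\omega v\,u .$$

Since $\omega/v$ varies by a bounded factor on $J'$ and $u\ge1/R$, the last estimate follows. □

### B.5 Proof of Lemma 6(b)

Take $P$ and $X$ from Lemma 8. In a realization of $X$, let $x_i$ be the contract lengths and $T_i$ the completion times. Put $\Delta_i=x_i-x_{i-1}>0$. Lengths and times before a first contract, if there is one, are zero. Then $\ell(T)=\sum_i\Delta_i\mathbf 1[T_i\le T]$. Consequently, the measure

$$\mu(\cdot)=\mathbb E\sum_i\frac{\Delta_i}{T_i}\mathbf 1[\log T_i\in\cdot\,]$$

has density $u+u'$ on $J$.

**Large increments.** For a small constant $\gamma$, call $i$ *good* if $\Delta_i\ge\gamma T_i$. Let $\nu\le\mu$ be the contribution of the good indices.

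Consider the other indices with $T_i\le T$. Those with $x_i\le\sqrt\gamma\,T$ have total increment at most $\sqrt\gamma\,T$. At most $1/\sqrt\gamma$ remain, each with increment at most $\gamma T$. Thus $\mu-\nu$ gives mass at most $2e\sqrt\gamma$ to each unit interval. By Lemma 8, we can fix $\gamma$ so that $\nu(J')\ge cH$.

**The perturbation.** Let $h=\beta\min\{s,(H/M)^{1/3}\}$. The constant $\beta$ is small, and in particular $h\le\min\{\gamma/3,0.01\}$. Fix a Borel set $S\subseteq J'$. For each good $i$ with $\log T_i\in S$, replace $T_i$ by $T_i(1\pm h)$, using independent fair signs. Call the new times $T_i'$ and the new schedule $Y$.

Each move has size at most $x_i/3\le x_{i+1}/3$, so the order of completions is preserved. The last contract completed by time $T$ has length

$$\sum_i(T_i'-2T_{i-1}'+T_{i-2}')\,\mathbf 1[T_i'\le T].$$

Average over the signs. In term $i$, the moves of $T_{i-1}$ and $T_{i-2}$ cancel. The term therefore changes only if $T_i$ is moved and $1-h\le T/T_i<1+h$. In that case its mean is $(\Delta_i-hT_i)/2\ge\Delta_i(1-h/\gamma)/2$. Hence $u_Y\ge u+D$, where

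$$D(z)=\int_Sf(z-y)\,\nu(dy),\qquad f(t)=e^{-t}\Big(\frac{1-h/\gamma}2-\mathbf 1[t\ge0]\Big)\mathbf 1[1-h\le e^t<1+h].$$

This bound keeps in full every increment completed by time $e^z/(1+h)$, and the remaining terms are nonnegative. Wherever $D(z)\ne0$, it follows for small $\beta$ that

$$u(z)+D(z)\ge\frac{u(z-\log(1+h))}{1+h}\ge\frac{1/R+cs}{1+h}\ge\frac1R .$$

Thus $Y\in\mathcal S_R$ for every $S$, and

$$\mathrm{nc}_Y\le\mathrm{nc}_X-D/u^2+R^3D^2 .$$

Regardless of $S$, we have $|D(z)|\le\bar D(z):=2\mu([z-2h,z+2h]\cap J')$. Lemma 8 and Cauchy–Schwarz give $P\bar D^2\le Ch^2$.

Put $F_y(z)=f(z-y)/u(z)^2$. After seeing the sample, choose $S=\{y\in J':P_MF_y>0\}$. Since $X$ attains $V(P)$,

$$\Gamma_P(M)\ge\int_{J'}\mathbb E(P_MF_y)_+\,\nu(dy)-Ch^2.\tag{12}$$

**Bias.** We have $\int f=O(h^2)$ and $\int|f|=O(h)$. Since $PF_y=\int f(z-y)q(z)dz$,

$$|PF_y|\le\frac{Ch^2}H\Big(1+\frac1{4h}\int_{y-2h}^{y+2h}|(\log q)'|\Big).$$

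By $\nu\le\mu$, Cauchy–Schwarz and Lemma 8, $\int_{J'}|PF_y|\,\nu(dy)\le Ch^2$.

**Fluctuation.** On its support, which has probability $\asymp h/H$, we have $|F_y|\asymp1$. Choose $C_0$ so large that $Mh/H\ge1$. The centered sum $W=M(P_M-P)F_y$ then satisfies $\mathbb EW^2\asymp Mh/H$ and $\mathbb EW^4\le C(Mh/H)^2$. By Hölder's inequality,

$$\mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge c\sqrt{Mh/H}.$$

Substituting both estimates into (12) gives

$$\Gamma_P(M)\ge c\sqrt{hH/M}-Ch^2,$$

with constants independent of $\beta$. Since $h^2\le\beta^{3/2}\sqrt{hH/M}$, the first term dominates for small $\beta$. Finally, $\sqrt{hH/M}\ge\sqrt\beta\,\Phi(M)$. □

### B.6 Proof of Theorem 3

An empirical minimizer satisfies $\mathbb E[P_n\mathrm{nc}_{\widehat X}]\le V(P)$. Lemma 4 then gives the upper bound.

For the lower bound, apply Lemma 5 with $M=Kn$ for a large constant integer $K$. Since $\Phi(Kn)\ge K^{-2/3}\Phi(n)$, the term $C\Phi(n)/K$ is absorbed. With $n_0=\lceil C_0H/s\rceil$, Lemma 6 gives

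$$\mathcal E_n\ge c\,\Phi(n)-Cs\quad(n\ge1),\qquad\mathcal E_n\ge c\,\Phi(n)\quad(n\ge n_0).$$

For $n<n_0$, we have $\mathcal E_n\ge\mathcal E_{n_0}\ge c\,\Phi(n_0)\ge cs$, where we used $s\le2\sqrt\delta$. A convex combination of this bound and the first one gives $\mathcal E_n\ge c\,\Phi(n)$. □

## C Supplementary Material for Section 4

For the lower bound in Theorem 7, run a learner on i.i.d. errors and output its schedule from a uniformly random round. The expected excess cost is at most the expected regret divided by $n$. Theorem 3 now applies.

For the upper bound, every robust schedule has regret $O(n\delta^{1/4})$ by Corollary 2. We give a learner for each of the other two terms of $\Phi$, and use whichever has the best guarantee.

### C.1 Discretization

Let $\varepsilon=\delta^2/(10n)$, and round each $z_i$ down to $j_i\varepsilon$. We have $\mathrm{nc}_X(z+t)\le e^t\mathrm{nc}_X(z)$ for $t\ge0$. Apply this to the learner, and to the comparator translated by $\varepsilon$. It follows that rounding costs $O(n\varepsilon)$ in regret. Let $j_-$ and $j_+$ be the extreme possible indices, and let $N=\lfloor\varepsilon^{-1}\log R\rfloor$.

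A *plan* $w$ consists of a distribution $(w_{k,\sigma})_{\sigma=0}^N$ for each integer $k\in(j_-,j_++N]$. For $x\in(0,N\varepsilon]$ and $d=\lceil x/\varepsilon\rceil$, put $\pi_j(x)=\sum_{\sigma\ge d}w_{j+d,\sigma}$. Define the affine functions

$$U_j(w)=1+\int_0^{N\varepsilon}e^x\pi_j(x)\,dx,\qquad F_j(w)=\int_0^{N\varepsilon}e^{-x}\pi_j(x)\,dx .$$

Every $X\in\mathcal S_R$ has a plan $w^X$, whose $k$-th distribution is concentrated at

$$\sigma_k=\#\{j\in\mathbb Z:\ j<k,\ k\varepsilon\le j\varepsilon+g_X(j\varepsilon)\}.$$

Since $g_X$ is a ramp, $\pi_j$ is then the indicator of $x\le\varepsilon\lfloor g_X(j\varepsilon)/\varepsilon\rfloor$. Therefore

$$U_j(w^X)\le Ru_X(j\varepsilon),\qquad F_j(w^X)\ge1-\frac{\mathrm{nc}_X(j\varepsilon)}R-\varepsilon,\qquad\varepsilon^2\sum_k\sigma_k\le CA.\tag{13}$$

The last inequality uses Theorem 1(a), the bound $g_X(j\varepsilon)\le g_X(z)+\varepsilon$ for $z\in[j\varepsilon,(j+1)\varepsilon]$, and $\varepsilon\le\delta$.

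### C.2 Feasible plans

Let $L=H+1+1/\varepsilon$. Consider schedules with endpoints in the grid $\{0\}\cup\{e^{j\varepsilon}:|j\varepsilon|\le2L\}$. Let $\mathcal W$ be the set of plans $w$ for which some randomized grid schedule $Y$ satisfies

$$u_Y\ge\frac1R-\varepsilon\ \text{ on }[-L,L],\qquad u_Y(j\varepsilon)\ge\frac{U_j(w)}R-\varepsilon\ \text{ for }j_-\le j\le j_+.\tag{14}$$

Rounding all endpoints of a schedule down to the grid lowers $u$ by at most $\varepsilon$ on $[-L,L]$. Hence $\mathcal W$ contains every $w^X$.

Grid schedules are paths in an acyclic graph. Its nodes $(t,x)$ record the time and the longest length so far, and its arcs are $(t,x)\to(t',\max\{x,t'-t\})$ for $t'>t$. Randomized grid schedules correspond to unit flows. The quantity $\mathbb E\,\ell(Y,T)$ is linear in the flow and constant between grid points. So $\mathcal W$ is the projection of a polytope with polynomially many variables and constraints.

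We next turn $Y$ into an exactly robust schedule. Let $G$ be the optimal geometric schedule, for which $u_G\equiv u^*$. Draw $\tau_1$ and $\tau_2$ uniformly from $[-L,-H-1]$ and $[H+1,L]$. Follow $Y$ during $[e^{\tau_1},e^{\tau_2}]$ and $G$ at other times, cutting contracts at the two switches.

A switch at $\tau$ lowers $u(z)$ by at most $\mathbb E[e^{\tau-z}\mathbf 1[\tau\le z]]\le\varepsilon$. The resulting schedule has $u\ge1/R-3\varepsilon$ everywhere. Now replace it by $G$ with probability $3\varepsilon/\delta$. This gives a schedule $X(w)\in\mathcal S_R$ with

$$\mathrm{nc}_{X(w)}(j\varepsilon)\le R/U_j(w)+O(\varepsilon/\delta).\tag{15}$$

### C.3 The learner

In round $i$, the learner plays $X(w^i)$, where $w^i$ maximizes $\sum_{t<i}F_{j_t}(w)-\Psi(w)$ over $\mathcal W$. The regularizer $\Psi$ is specified below. Let $D_\Psi$ be its Bregman divergence. Coordinates that vanish throughout $\mathcal W$ are omitted from $D_\Psi$. The other regularized coordinates of $w^i$ are positive, because entropy has infinite slope at zero.

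By first-order optimality, the objective at $w$ is at most its maximum minus $D_\Psi(w,w^i)$. Telescoping the maxima gives, for every $X\in\mathcal S_R$,

$$\sum_i\big(F_{j_i}(w^X)-F_{j_i}(w^i)\big)\le\Psi(w^X)-\min\Psi+\sum_iS_i,$$

where $S_i=\max_w[F_{j_i}(w)-F_{j_i}(w^i)-D_\Psi(w,w^i)]$.

In round $i$, write $\pi=\pi_{j_i}$ for the plan $w^i$, and put $m=\log U_{j_i}(w^i)\le\log R$. Since $\int e^x(\mathbf 1[x\le m]-\pi)\,dx=0$,

$$\Omega_i:=1-e^{-m}-F_{j_i}(w^i)=\int\big(\mathbf 1[x\le m]-\pi\big)\big(e^{-x}-e^{x-2m}\big)dx\ge\frac2R\int\pi(1-\pi)|x-m|\,dx .$$

The inequality holds because the two factors have the same sign, and $|\sinh x|\ge|x|$. Combining these facts with (13) and (15), the regret against $X$ is at most

$$R\Big[\Psi(w^X)-\min\Psi+\sum_i(S_i-\Omega_i)\Big]+O(\delta).\tag{16}$$

The last term is harmless, as $\delta\le n\Phi(n)$. Put $\Lambda=\log(n/\delta)$. Note that the coefficient of $w_{j+d,\sigma}$ in $F_j$ is $\varepsilon\theta_d\mathbf 1[\sigma\ge d]$, with $\theta_d\in[0,1]$.

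**The term $(H/n)^{2/3}$.** Assume $n\ge H$, and take

$$\eta=(H/n)^{1/3},\qquad\Psi(w)=\frac\varepsilon\eta\sum_{k,\sigma}w_{k,\sigma}\log w_{k,\sigma}.$$

The range of $\Psi$ is at most $CH\Lambda/\eta$. Maximize separately over each distribution, and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives $S_i\le\eta\int\pi(1-\pi)$. Hence

$$S_i-\Omega_i\le\frac14\int\Big(\eta-\frac2R|x-m|\Big)_+dx\le\frac{R\eta^2}8 .$$

Thus (16) is $O(H^{2/3}n^{1/3}\Lambda)$.

**The term $\sqrt{A/n}$.** Take

$$\eta=\sqrt{A/n},\qquad\Psi(w)=\frac{\varepsilon^2}\eta\sum_{k,\sigma}\sigma\Big(w_{k,\sigma}\log\frac{w_{k,\sigma}}{\varepsilon^2}-w_{k,\sigma}+\varepsilon^2\Big).$$

Then $\Psi\ge0$, and (13) gives $\Psi(w^X)\le C(A\Lambda+H\varepsilon)/\eta\le CA\Lambda/\eta$.

Coordinates with $\sigma\varepsilon<\eta$ contribute at most $\eta$ to $S_i$ in total. For any other coordinate with $\sigma\ge d$, put $y=\eta\theta_d/(\varepsilon\sigma)\le1$. Maximizing over this coordinate alone contributes at most

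$$\frac{\varepsilon^2\sigma}\eta\,w^i_{j_i+d,\sigma}\,(e^y-1-y)\le\frac\eta d\,w^i_{j_i+d,\sigma}.$$

Summing over $\sigma$ and $d$ gives $S_i\le\eta(2+\log N)$. Since $\Omega_i\ge0$, (16) is $O(\sqrt{nA}\,\Lambda)$.

**Running time.** Both objectives are strongly concave in $w$, with inverse-polynomial modulus. The rounded geometric schedule, paired with the plan concentrated at $\sigma=0$, satisfies (14) with margin $\delta$. Standard convex programming therefore finds, in polynomial time, a feasible flow and a plan within any inverse-polynomial distance of $w^i$. The exact plans $w^i$ depend only on the observed errors, so these approximations do not propagate. Their effect is absorbed in (15). This completes the proof of Theorem 7. □
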